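\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\ex}{\mathbb E}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\alggroup}{\mathtt{GroupTest}}
\newcommand{\algvote}{\mathtt{VoteWP}}

\title{When Do Value Functions Generalize in Risk-Sensitive Reinforcement Learning? Iterated Risk Measures and Worst Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which iterated risk criteria a realizable class of value functions lets Reinforcement Learning (RL) generalize across states. The answer is governed by one integer, the \emph{order} $m$ of the one-step risk measure. The sample complexity is independent of the number of states $S$ if and only if the risk measure is continuous and $m=1$, which means that its level sets are convex. For finite $m$ and horizon $H$, it lies between $S^{1-1/m}$ and $S^{1-1/m^{H-1}}$. For infinite $m$, its exponent tends to one as the target error tends to zero. The order of a distortion risk measure is the degree of the distortion if that is a polynomial, and is infinite otherwise. In particular, Iterated CVaR RL needs $S^{1-O(\sqrt\varepsilon)}$ episodes at every risk level in $(0,1)$, even when the optimal Q-function is known to be one of two given functions. Its limit, Worst Path RL, does generalize. For every finite value class we characterize, by one combinatorial dimension and up to horizon and logarithmic factors, the cost of identifying a policy that rarely falls below the optimal worst-path value. We also obtain constant regret under realizability alone.
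\end{abstract}

\section{Introduction}

An iterated risk criterion applies a risk measure to the reward-to-go at every step. Du, Wang and Huang~\cite{du} established regret guarantees for two such criteria in tabular Markov Decision Processes (MDPs): Iterated Conditional Value-at-Risk (CVaR), and its limit Worst Path. They left open the extension to function approximation, and best policy identification for Worst Path. The first question matters because in the motivating applications, such as driving and clinical treatment, the same state is rarely seen twice.

The basic assumption of value function approximation is \emph{realizability}: the learner has a class $\cF$ that contains the optimal Q-function. For the expected return, this already removes the number of states $S$ from the sample complexity, since importance sampling evaluates all greedy policies at once~\cite{kmn}. An iterated risk, however, is not an average over trajectories. It depends on the conditional law at each state, from which the learner may see only one draw. The guarantees known to us beyond the tabular case assume more, such as a class of transition models or a class of dual variables. We ask whether this is necessary, and for which risk measures.

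We answer this question for every law-invariant, monotone, translation-equivariant risk measure. Suppose that many states share the same risk value but have different laws. The \emph{order} $m$ is the least number of draws per state from which the common value can be identified. It controls the dependence on $S$ as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Risk measure & Examples & Episodes needed\\
\midrule
order $1$ & mean, expectiles, entropic risk & independent of $S$\\
order $2\le m<\infty$ & expected worst of $m$ draws & between $S^{1-1/m}$ and $S^{1-1/m^{H-1}}$\\
order $\infty$ & CVaR, all non-polynomial distortions & exponent of $S$ tends to $1$ as $\varepsilon\to0$\\
discontinuous & VaR, Worst Path & no finite bound, even for $S=1$\\
\bottomrule
\end{tabular}
\end{center}

There are two main difficulties. (i) A lower bound must respect realizability. It needs two indistinguishable populations of laws, on each of which the risk value is \emph{exactly constant}; a difference in average value is not enough. (ii) With fewer episodes than states, an algorithm has to rely on the few states that repeat. These can have negligible probability, and a wrong hypothesis can pass a test on them by making a second error one step later.

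Our contributions are the following.
\begin{itemize}
\item We prove the classification above (Theorems~\ref{thm:ub}--\ref{thm:class}). The exponent is exact for $H=2$. For every $H$, the order is exactly the number of simulator draws per visit that removes the dependence on $S$.
\item We compute the order of every continuous distortion risk measure (Theorem~\ref{thm:dist}). For Iterated CVaR RL we prove an explicit lower bound that holds with two hypotheses, Bellman completeness and low-rank transitions (Theorem~\ref{thm:cvar}).
\item For Worst Path RL, exact identification is impossible, so we allow a small probability of falling below the optimal value. We characterize the resulting sample complexity for each class $\cF$, and obtain constant regret in the original sense of~\cite{du} (Theorems~\ref{thm:wpub} and~\ref{thm:wplb}).
\end{itemize}
All results are statistical: the algorithms enumerate $\cF$. Complete proofs are in the Appendix.

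\section{Related Work}

\textbf{RL with Iterated Risk Measures.} Tabular guarantees are given in~\cite{du,xu,liang}, and with a generative model, including for Worst Path, in~\cite{deng}. Chen et al.~\cite{chen} treat Iterated CVaR with a realizable class of transition models. Lam et al.~\cite{lam} treat coherent risks using a simulator. In the closely related robust setting, Panaganti et al.~\cite{panaganti} use a second function class for the dual variable. Theorem~\ref{thm:cvar} shows that for CVaR some addition of this kind is unavoidable. Appel and Kosoy~\cite{appel} give a general theory of regret against maximin values through decision-estimation coefficients. Our Worst Path results use the noiseless structure of that criterion to obtain $1/\varepsilon$ rates and constant regret.

\textbf{Elicitability.} A functional that minimizes an expected loss has convex level sets, and CVaR does not~\cite{gneiting}. Risk measures with convex level sets are described in~\cite{weber,ziegel,delbaen}, and Coache et al.~\cite{coache} use elicitability to design critics for dynamic risk. Our order is an identifiability version of multi-observation elicitability~\cite{casalaina}. That literature asks which loss functions exist. Our lower bounds apply to all algorithms, and our upper bounds cover multi-step control without repeated samples on demand.

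\textbf{Techniques.} Comparing two Q-functions on the cells where both are nearly constant is the idea of Xie and Jiang~\cite{xie}. Collision and moment-matching lower bounds are standard in distribution testing~\cite{rask}, and planted instances give state-dependent lower bounds in offline RL~\cite{foster}. Our Worst Path dimension and its halving argument adapt the fingerprints and certificates of query learning~\cite{angluin,hegedus}. Replacing a worst-case guarantee by a small violation probability follows the scenario approach~\cite{calafiore}.

\section{Problem Formulation}

\textbf{Risk Measures.} Let $\cP$ be the set of probability laws on $[0,1]$. Let $W$ be the 1-Wasserstein distance between laws on $[0,1]^k$ under the sup norm. It metrizes weak convergence. A \emph{risk measure} is a map $\rho:\cP\to[0,1]$, also written as a function of a random variable, such that $\rho(c)=c$ for constants and
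\begin{equation}\label{eq:mono}
X\le X'+t\ \text{ a.s., with } t\ge0\quad\Longrightarrow\quad \rho(X)\le\rho(X')+t .
\end{equation}
Larger values are better. We call $\rho$ \emph{continuous} if it is continuous for $W$. As $\cP$ is compact, it is then uniformly continuous. We do not assume concavity.

\textbf{Iterated Risk RL.} An MDP has disjoint layers $\cS_1=\{s_1\},\cS_2,\dots,\cS_H$ of at most $S$ states each, a terminal layer $\{\bot\}$, and a set $\cA$ of $A\ge2$ actions. Taking $a$ in $s$ produces a reward $r\in[0,1]$ and a state $s'$ in the next layer, drawn from an unknown joint law. Until Section~\ref{sec:wp}, rewards are scaled so that their sum along any possible trajectory, from any state, is at most one. Policies are deterministic and Markov. With value zero at $\bot$,
\[
Q^\pi(s,a)=\rho\big(r+V^\pi(s')\big),\quad V^\pi(s)=Q^\pi(s,\pi(s)),\qquad
Q^*(s,a)=\rho\big(r+V^*(s')\big),\quad V^*(s)=\max_aQ^*(s,a).
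\]
A policy is $\varepsilon$-optimal if $V^\pi(s_1)\ge V^*(s_1)-\varepsilon$. The regret of $\pi^1,\dots,\pi^K$ is $\sum_{i\le K}(V^*(s_1)-V^{\pi^i}(s_1))$. Iterated CVaR RL takes $\rho=\cvar^\alpha$, the mean of the lowest $\alpha$-fraction of the law. Worst Path RL takes the essential infimum.

\textbf{Realizability.} The learner knows a class $\cF$ of at most $N$ functions on state-action pairs, with $Q^*\in\cF$. We write $f(s)=\max_af(s,a)$ and $f(\bot)=0$. Fix $H,A,N\ge2$. The \emph{sample complexity} $n^*(S,\varepsilon)$ is the least $n$ with the following property: for every such state space and class, some algorithm using at most $n$ episodes returns an $\varepsilon$-optimal policy with probability at least $2/3$ in every MDP with $Q^*\in\cF$.

\textbf{The Order of a Risk Measure.} For a prior $\Lambda$ on $\cP$, let $\Lambda^{(k)}=\int P^{\otimes k}\,\Lambda(dP)$. This is the law of $k$ independent draws from one random law $P\sim\Lambda$. For an interval or a single point $I$, put
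\[
\cM_k(I)=\big\{\Lambda^{(k)}:\ \rho(P)\in I\text{ for $\Lambda$-almost every }P\big\}.
\]
\begin{definition}
The \emph{order} of a continuous risk measure is the least $m\ge1$ such that the sets $\cM_m(c)$, $c\in[0,1]$, are pairwise disjoint. It is $\infty$ if there is no such $m$.
\end{definition}
Order one is equivalent to convexity of every level set $\{P:\rho(P)=c\}$. Indeed, a mixture $P$ of laws at level $c$ lies in both $\cM_1(c)$ and $\cM_1(\rho(P))$. Conversely, a closed convex level set contains all its barycenters, so it equals $\cM_1(c)$.

\section{Iterated Risk RL with a Realizable Value Class}

\subsection{Algorithm $\alggroup$ and Sample Complexity Upper Bound}

Algorithm~\ref{alg:group} gathers repeated visits to the same pair into groups. Consider a cell of pairs on which a hypothesis $f$ takes values in a short interval $I$. If $f=Q^*$, the grouped Bellman targets of $f$ have average law in $\cM_k(I)$, whichever pairs happen to repeat. The algorithm tests this. The group sizes $k_h$ and the resolutions $\gamma_h$ are fixed in Appendix~\ref{apx:sep}. When the order $m$ is finite, $k_h=m$.

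\begin{algorithm}[t]
\caption{$\alggroup$}\label{alg:group}
\KwIn{$\cF$, $n$, threshold $L$, parameters $(k_h,\gamma_h)_{h\le H}$.}
Play a $\mathrm{Poisson}(n)$ number of episodes with uniformly random actions (fail if it exceeds $3n$)\;
\For{$h=1,\dots,H$}{
Split the visits to each pair in $\cS_h\times\cA$, in order of arrival, into groups of $k_h$, dropping any remainder\;
Partition $[0,1]$ into intervals of length $\gamma_h$\;
\For{$f,f'\in\cF$ and intervals $I,I'$ of the partition}{
$E\leftarrow\{(s,a)\in\cS_h\times\cA: f(s,a)\in I,\ f'(s,a)\in I'\}$, and $T(E)\leftarrow$ the number of groups in $E$\;
$\hat\nu_{f,E}\leftarrow$ the empirical law, over these groups, of $\big(\min\{1,r_i+f(s'_i)\}\big)_{i\le k_h}$\;
Reject $f$ if $T(E)\ge L$ and $W\big(\hat\nu_{f,E},\cM_{k_h}(I)\big)>\gamma_h$\;
}}
\Return the greedy policy of any $f$ that was not rejected\;
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:ub}
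Let $\rho$ be continuous, of order $m$, and let $\varepsilon>0$. There are $C,\beta>0$, depending only on $\rho,H,A,\varepsilon$, such that $\alggroup$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ using at most
\[
C\,S^{1-\beta}\log(N/\delta)
\]
episodes. If $m<\infty$, one can take $\beta=m^{-(H-1)}$.
\end{theorem}

\textbf{Remark 1.} Nothing is assumed about completeness, coverage or the dynamics. For $m=1$ the bound does not involve $S$. The constant $C$ comes from a compactness argument and is not explicit. It must be exponential in $H$ even for the mean, as a tree with one rewarding leaf shows.

\emph{Proof sketch.} Let $f$ survive, and let $x_h$ be the expected number of episodes in which it is inaccurate at step $h$. These episodes form on the order of $\min\{x_h,x_h^m/S^{m-1}\}$ groups. On a cell where $f$ and $Q^*$ differ, both can pass the test only if their targets differ in a constant fraction of the groups. This uses up errors at step $h+1$. Hence $x_h\lesssim y+y^{1/m}S^{1-1/m}$ with $y=x_{h+1}+L$, and iterating gives the exponent. \hfill$\square$

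\subsection{Sample Complexity Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lb}
Let $k\ge2$, and suppose that $\cM_{k-1}(c_0)$ and $\cM_{k-1}(c_1)$ intersect for some $c_0<c_1$. Then for all $S\ge2$ and $\varepsilon<(c_1-c_0)/2$,
\[
n^*(S,\varepsilon)\ge\tfrac k5\,(S-1)^{1-1/k}.
\]
The bound holds for a class of two functions.
\end{theorem}

In the hard instance, one action leads to a uniformly random state. The reward laws of these states differ, but all have the same risk value, either $c_0$ or $c_1$. Nothing distinguishes the two cases until some state is visited $k$ times.

\subsection{Classification of Risk Measures}

\begin{theorem}[Classification]\label{thm:class}
Every risk measure falls in exactly one of the following cases, for all $H,A,N\ge2$.
\begin{enumerate}
\item It is continuous with convex level sets. Then $\sup_Sn^*(S,\varepsilon)<\infty$ for every $\varepsilon$.
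\item It is continuous of order $2\le m<\infty$. Then for every small enough $\varepsilon$, as $S\to\infty$,
\[
n^*(S,\varepsilon)=\Omega\big(S^{1-1/m}\big)\qquad\text{and}\qquad n^*(S,\varepsilon)=O\big(S^{1-1/m^{H-1}}\big).
\]
\item It is continuous of infinite order. Then $n^*(S,\varepsilon)=o(S)$ for every $\varepsilon$, but for every $a<1$ there is $\varepsilon>0$ with $n^*(S,\varepsilon)=\Omega(S^a)$.
\item It is discontinuous. Then $n^*(1,\varepsilon)=\infty$ for some $\varepsilon>0$.
\end{enumerate}
Suppose instead that every visit returns $k$ independent outcomes $(r,s')$, and that the episode continues from the first. For continuous $\rho$, the sample complexity is then bounded in $S$ for every $\varepsilon$ if and only if $k\ge m$.
\end{theorem}

\textbf{Remark 2.} A law-invariant coherent risk measure with convex level sets is either an expectile, which includes the mean, or the essential infimum~\cite{weber,ziegel,delbaen}. So among coherent criteria, \emph{only iterated expectiles} have sample complexity independent of $S$. The one remaining coherent criterion with convex level sets is Worst Path, which we treat in Section~\ref{sec:wp}.

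\section{Distortion Risk Measures and Iterated CVaR RL}

Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$. The distortion risk measure $\rho_g(X)=\int_0^1g(\Pr[X>x])\,dx$ is continuous, by dominated convergence. The choice $g(u)=(u-1+\alpha)^+/\alpha$ gives $\cvar^\alpha$. The choice $g(u)=u^m$ gives the expected minimum of $m$ independent draws.

\begin{theorem}[Order of a Distortion]\label{thm:dist}
If $g$ is a polynomial, the order of $\rho_g$ is its degree. Otherwise the order is infinite.
\end{theorem}

Thus every order occurs, even among coherent risk measures. For CVaR we have a quantitative statement.

\begin{theorem}[Lower Bound for Iterated CVaR RL]\label{thm:cvar}
Let $\rho=\cvar^\alpha$ with $0<\alpha<1$. Let $\varepsilon\le(1-\alpha)/400$ and $k=\big\lfloor\frac1{10}\sqrt{(1-\alpha)/\varepsilon}\big\rfloor$. For all $S\ge 2$, already for a class of two functions,
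\[
n^*(S,\varepsilon)\ge\tfrac k5\,(S-1)^{1-1/k}.
\]
\end{theorem}

\textbf{Remark 3.} At accuracy of order $(1-\alpha)/\log^2S$, the learner needs $\Omega(S)$ episodes, although it lacks only one bit of information about $Q^*$. An expected regret bound $O(S^a\sqrt K)$ would give $n^*=O(S^{2a}/\varepsilon^2)$, by returning the policy of a random episode. So any such bound has $a\ge1/2$.

The usual structural assumptions do not help. In the hard instance, the Bellman backup of each hypothesis agrees, in each layer, with a member of the class. The uniform policy covers every policy up to a factor $A^2$. If deterministic rewards are required, as in~\cite{du}, each random reward can be replaced by a move to one of $O(k)$ states in a third layer. The transition matrix of each layer then has rank at most four, because the reward laws in the construction are quadratic in one parameter.

\section{Worst Path RL}\label{sec:wp}

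Now let $\rho$ be the essential infimum. We drop the bound on the total reward, so returns and hypotheses lie in $[0,H]$. We discard any $f\in\cF$ that is not the optimal Q-function of some MDP.

Exact best policy identification is impossible, even with an unbounded stopping time. Let $H=1$, and let two actions pay $1/2$ and $1$. A correct algorithm returns the second action within some number $n$ of episodes with probability above $1/2$. Now let that action pay $0$ with probability $1/(10n)$. The algorithm still returns it with probability above $0.45$, and is wrong by $1/2$.

We therefore call $\pi$ \emph{$\varepsilon$-safe} if its return $R$ satisfies $\Pr^\pi[R<V^*(s_1)]\le\varepsilon$. The benchmark is still the exact optimal worst-path value, and the $0$-safe policies are the optimal ones.

\subsection{Algorithm $\algvote$ and Upper Bounds}

An \emph{edge} is a tuple $(s,a,r,s')$ with $r\in[0,1]$ and $s'$ in the layer after $s$. It \emph{refutes} $f$ if $r+f(s')<f(s,a)$. Almost surely, no observed edge refutes $Q^*$. A \emph{deterministic environment} $\sigma$ consists of one edge for each state-action pair that is reachable from $s_1$ along these edges. Its value $\mathrm{val}(\sigma)$ is the largest return of a trajectory in it. If $f(s_1)>\mathrm{val}(\sigma)$, some edge on the greedy trajectory of $f$ in $\sigma$ refutes $f$.

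\begin{definition}
The \emph{refutation dimension} $D$ of $\cF$ is the least real number $D\ge1$ with the following property. For every deterministic environment $\sigma$ and every distribution $w$ on $\{f\in\cF:f(s_1)>\mathrm{val}(\sigma)\}$, some edge of $\sigma$ refutes a set of $w$-mass at least $1/D$.
\end{definition}

Counting hypotheses or edges gives $D\le\min\{N,\,SAH,\,2A^H\}$. If each layer is divided into $d$ clusters and every $f$ depends on the state only through its cluster, then $D\le d^2AH$. Indeed, among edges with the same action and the same two clusters, only the one with the least reward matters.

Algorithm~\ref{alg:vote} lets the hypotheses vote on which edges are possible, and plans against all edges that few of them exclude.

\begin{algorithm}[t]
\caption{$\algvote(\ell)$}\label{alg:vote}
$\cC\leftarrow\cF$\;
\While{$\cC\neq\emptyset$}{
$v\leftarrow$ a median of $(f(s_1))_{f\in\cC}$, and $\cG\leftarrow\{f\in\cC:f(s_1)\ge v\}$\;
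Call an edge \emph{heavy} if it refutes at least $|\cG|/D$ members of $\cG$, and \emph{light} otherwise\;
With $U(\bot)=0$ and $\min\emptyset=\infty$, compute $U(s,a)=\min\{r+U(s'):(s,a,r,s')\text{ light}\}$ and $U(s)=\max_aU(s,a)$\;
Play the greedy policy $\pi$ of $U$ for $\ell$ episodes\;
\eIf{a heavy edge was observed}{remove from $\cC$ the hypotheses it refutes\;}{accept: $(\hat\pi,\hat v)\leftarrow(\pi,v)$, and remove from $\cC$ all $f$ with $f(s_1)\le v$\;}
}
\Return $(\hat\pi,\hat v)$\;
\end{algorithm}

For regret minimization, run epochs $j=1,2,\dots$. Epoch $j$ calls $\algvote(2^j)$. It then plays $\hat\pi$ until the edges seen since the call ended can be joined into a trajectory from $s_1$ with return below $\hat v$.

For finitely supported rewards, let $\tau_\pi$ be the number of episodes of $\pi$ until the observed edges can be joined into a trajectory with return $V^\pi(s_1)$. Put $\tau=\max_\pi\ex[\tau_\pi]$.

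\begin{theorem}[Upper Bounds for Worst Path RL]\label{thm:wpub}
Let $J=\lfloor2D\ln N\rfloor+1$. In every MDP with $Q^*\in\cF$:
\begin{enumerate}
\item With $\ell=\lceil\varepsilon^{-1}\ln(J/\delta)\rceil$, $\algvote$ uses at most $J\ell$ episodes, and returns an $\varepsilon$-safe policy with probability at least $1-\delta$.
\item If rewards are finitely supported, the epoch algorithm has expected regret $O\big(HJ\tau\log(4J\tau)\big)$, uniformly in $K$. It does not need to know $\tau$.
\end{enumerate}
\end{theorem}

\textbf{Remark 4.} Suppose that every policy has a worst trajectory each of whose edges it traverses with probability at least $q$. Then $\tau\le\sum_{t\ge0}\min\{1,He^{-qt}\}\le(2+\ln H)/q$. This $q$ is the product of a visitation and a transition probability, as in~\cite{du}, but is needed along one trajectory only. Also $\tau\le\max_\pi1/\Pr^\pi[R=V^\pi(s_1)]$, which can stay bounded as $S\to\infty$.

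\subsection{Lower Bound}

We say that \emph{idle episodes are allowed} if the first step may end the episode at once with the maximal return $H$. Part~1 of Theorem~\ref{thm:wpub} is unchanged in that model, with idle episodes counted as having no heavy edge.

\begin{theorem}[Lower Bound for Worst Path RL]\label{thm:wplb}
Let $\cF$ be any finite class, and let $\varepsilon\le1/2$. Suppose that an algorithm uses at most $n$ episodes, and returns an $\varepsilon$-safe policy with probability at least $1/2$ whenever $Q^*\in\cF$. Then $n\ge\frac D{4H}-1$. If idle episodes are allowed, then $n\ge\frac1{2\varepsilon}\big(\frac D{4H}-1\big)$.
\end{theorem}

So a quantity defined by deterministic environments determines the sample complexity in all stochastic ones, for each class, up to a factor $H\log N$ and other logarithms.

\section{Conclusion}

Realizability frees iterated risk RL from the size of the state space exactly when the risk measure is continuous and has convex level sets. Iterated CVaR fails this condition at every level in $(0,1)$, and gains no fixed power of $S$ from a value class. Its two endpoints, the mean and Worst Path, both generalize, the latter in the sense of Section~\ref{sec:wp}. We have not determined the exact exponent when $H\ge3$ and $2\le m<\infty$, the best dependence on $\varepsilon$ and $H$ in Theorem~\ref{thm:ub}, or whether computationally efficient algorithms exist.

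\appendix

\section{Proofs for Iterated Risk RL with a Realizable Value Class}

\subsection{Proofs of Sample Complexity Upper Bound}

Throughout, $C$ denotes constants that depend only on $\rho,H,A,\varepsilon$.

\subsubsection{Separation}\label{apx:sep}

\begin{lemma}[Separation]\label{lem:sep}
Let $\rho$ be continuous of order $m$, and let $\eta>0$. There are an integer $k$, equal to $m$ if $m<\infty$, and $\gamma\in(0,\eta]$ with $1/\gamma$ an integer, such that the following holds. If intervals $I,I'$ have length at most $\gamma$ and contain points more than $\eta$ apart, then $W(\nu,\nu')\ge4\gamma$ for all $\nu\in\cM_k(I)$ and $\nu'\in\cM_k(I')$.
\end{lemma}

\begin{proof}
We first find $k$ such that $\cM_k(c)\cap\cM_k(c')=\emptyset$ whenever $|c-c'|\ge\eta$. If $m<\infty$, take $k=m$. Otherwise, let $\hat P_k$ be the empirical law of $k$ draws from $P$. Since $\ex W(\hat P_k,P)\le1/(2\sqrt k)$ and $\rho$ is bounded and uniformly continuous, some $k$ has $|\ex\rho(\hat P_k)-\rho(P)|\le\eta/4$ for all $P$. The mean of the statistic $\rho(\hat P_k)$ under any member of $\cM_k(c)$ is then within $\eta/4$ of $c$, which gives disjointness.

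Suppose that no $\gamma$ works. Along a sequence $\gamma_j\to0$ we obtain intervals $I_j,I'_j$ and corresponding priors with $W(\Lambda_j^{(k)},\Lambda_j'^{(k)})\to0$. The space of priors on $\cP$ is weakly compact. Pass to a subsequence along which the intervals shrink to points $c,c'$ with $|c-c'|\ge\eta$, and the priors converge to $\Lambda,\Lambda'$. Continuity of $\rho$ gives $\int|\rho-c|\,d\Lambda=\int|\rho-c'|\,d\Lambda'=0$. The map $\Lambda\mapsto\Lambda^{(k)}$ is weakly continuous, so $\Lambda^{(k)}=\Lambda'^{(k)}$. This contradicts the choice of $k$.
\end{proof}

Put $\eta_1=\varepsilon/(3H)$. For $h=1,\dots,H$, obtain $(k_h,\gamma_h)$ from Lemma~\ref{lem:sep} with $\eta=\eta_h$, and put $\eta_{h+1}=\gamma_h$. All $\eta_h$ are at most $\eta_1$.

\subsubsection{Concentration}

We analyze the process without the cap $3n$. Let $\mu_h$ be the law of $(s_h,a_h)$ under uniform actions, and let $Z_h=|\cS_h|A$. Define
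\[
x_h(f)=n\,\mu_h\big(|f-Q^*|>\eta_h\big),\qquad x_{H+1}(f)=0.
\]
Let $B_h(f)$ count the episodes with $|f(s_{h+1})-V^*(s_{h+1})|>\eta_{h+1}$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $L=C\log(N/\delta)$ with $C$ large enough, and let $n\ge L$. With probability at least $1-\delta$, there are at most $3n$ episodes, and the following hold for all $h$ and $f\in\cF$.
\begin{enumerate}
\item[(a)] $Q^*$ is not rejected.
\item[(b)] $B_h(f)\le2Ax_{h+1}(f)+L$.
\item[(c)] Every layer-$h$ cell $E$ of the pair $(f,Q^*)$ satisfies, with $x=n\mu_h(E)$ and $k=k_h$,
\[
T(E)\ge\frac{x^k}{2e\,k!\,(Z_h+x)^{k-1}}-L .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be Poisson, or a sum of independent Bernoulli variables, with mean $\lambda$. Markov's inequality for $e^{X}$ and $e^{-X}$ gives
\begin{equation}\label{eq:tail}
\Pr[X>2\lambda+L]\le e^{-L},\qquad\Pr[X<\lambda/2-L]\le e^{-L}.
\end{equation}
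This bounds the number of episodes.

(a) Fix a layer-$h$ cell $E$ on which $Q^*\in I$. Condition on the layer-$h$ pairs of all episodes. This fixes the groups, and their target vectors are then independent. A group at pair $z$ has law $P_z^{\otimes k_h}$, where $P_z$ is the law of $r+V^*(s')$ and $\rho(P_z)=Q^*(z)\in I$. So the average $\nu$ of these laws lies in $\cM_{k_h}(I)$.

Divide the cube into $b=(2/\gamma_h)^{k_h}$ boxes of side $\gamma_h/2$. Apply Hoeffding's inequality to each union of boxes. Except with probability $2^be^{-T(E)\gamma_h^2/2}$, the box distributions of $\hat\nu_{Q^*,E}$ and $\nu$ are within $\gamma_h/2$ in total variation. In that case $W(\hat\nu_{Q^*,E},\nu)\le\gamma_h$.

(b) If $|f(s)-V^*(s)|>\eta_{h+1}$, then $|f-Q^*|>\eta_{h+1}$ for some action at $s$. Hence $B_h(f)$ is Poisson with mean at most $Ax_{h+1}(f)$, and \eqref{eq:tail} applies.

(c) The visit counts of the pairs $z\in E$ are independent Poisson variables with rates $\lambda_z=n\mu_h(z)$. Split each into $\lceil\lambda_z\rceil$ independent Poisson parts of equal rate, which is at most one. There are at most $Z_h+x$ parts, and their rates sum to $x$. The number of parts of size at least $k$ is at most $T(E)$. A part of rate $\lambda\le1$ has size at least $k$ with probability at least $\lambda^k/(e\,k!)$. By Jensen's inequality, the expected number of such parts is at least $x^k/(e\,k!\,(Z_h+x)^{k-1})$. Now use \eqref{eq:tail}.

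There are at most $CN$ events in total, so a union bound completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ub}}

\begin{proof}
Assume the event of Lemma~\ref{lem:conc}. Let $f$ be any unrejected hypothesis, and write $x_h=x_h(f)$.

\emph{Step 1: $f$ is accurate on most pairs.} Let $E$ be a layer-$h$ cell of $(f,Q^*)$, with intervals $I,I'$, that contains a pair with $|f-Q^*|>\eta_h$. It is also a cell of $(Q^*,f)$. Suppose that $T(E)\ge L$. Matching each group with itself gives
\[
W(\hat\nu_{f,E},\hat\nu_{Q^*,E})\le\eta_{h+1}+B_h(f)/T(E).
\]
Both hypotheses passed their test on $E$, and $\eta_{h+1}=\gamma_h$. Lemma~\ref{lem:sep} and the triangle inequality therefore give $4\gamma_h\le3\gamma_h+B_h(f)/T(E)$. So in all cases $T(E)\le L+B_h(f)/\gamma_h$.

Put $y=x_{h+1}+L$, $x=n\mu_h(E)$ and $k=k_h$. Parts (b) and (c) of Lemma~\ref{lem:conc} yield $x^k/(Z_h+x)^{k-1}\le Cy$. If $x\ge Z_h$, this gives $x\le Cy$. Otherwise it gives $x\le Cy^{1/k}Z_h^{1-1/k}$. Summing over the at most $\gamma_h^{-2}$ such cells,
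\begin{equation}\label{eq:rec}
x_h\le C\big(y+y^{1/k_h}Z_h^{1-1/k_h}\big).
\end{equation}
Backward induction from $x_{H+1}=0$ gives $x_h\le CL\,S^{1-1/(k_h\cdots k_H)}$ for $h\ge2$. Since $Z_1=A$, we also have $x_1\le C(x_2+L)$. Let $\beta=1/(k_2\cdots k_H)$. For every $h$,
\[
\mu_h\big(|f-Q^*|>\eta_1\big)\le\xi:=CL\,S^{1-\beta}/n .
\]

\emph{Step 2: the greedy policy $\pi$ of $f$ is near-optimal.} Choose $\kappa\in(0,1]$ such that $W(P,P')\le\kappa$ implies $|\rho(P)-\rho(P')|\le\eta_1$. Comparing $X$ with $\min\{X,X'+t\}$ and using \eqref{eq:mono},
\begin{equation}\label{eq:soft}
\Pr[X>X'+t]\le\kappa\quad\Longrightarrow\quad\rho(X)\le\rho(X')+t+\eta_1 .
\end{equation}
Call $s\in\cS_h$ \emph{bad} if $V^*(s)-V^\pi(s)>3\eta_1(H-h+1)$. The terminal state is not bad. Suppose that $|f-Q^*|\le\eta_1$ for all actions at $s$, and that $(s,\pi(s))$ leads to a bad state with probability at most $\kappa$. Then $V^*(s)-Q^*(s,\pi(s))\le2\eta_1$, and \eqref{eq:soft} shows that $s$ is not bad.

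Let $q_h$ be the probability that $s_h$ is bad under uniform actions. By Markov's inequality, $q_h\le A\xi+Aq_{h+1}/\kappa$. Hence $q_1\le H(A/\kappa)^H\xi$, which is less than one when $n=CL\,S^{1-\beta}$ for a large enough $C$. As $s_1$ is deterministic, it is not bad, and $\pi$ is $\varepsilon$-optimal.
\end{proof}

\subsection{Proof of Sample Complexity Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take priors $\Lambda_0,\Lambda_1$ at levels $c_0,c_1$ with $\Lambda_0^{(k-1)}=\Lambda_1^{(k-1)}$. Put $S'=S-1$. At $s_1$, one action pays zero and moves to a uniformly random one of $S'$ states. Every other action pays $(c_0+c_1)/2$ and moves to a state with zero reward.

In world $i\in\{0,1\}$, the $S'$ states receive independent laws $P_s\sim\Lambda_i$. Every action at $s$ pays a reward drawn from $P_s$. Later layers have one state and zero rewards. Almost surely, $Q^*$ equals $c_i$ on these states and on the action leading to them. So $Q^*$ is a function $f_i$ that depends only on $i$. Let $\cF=\{f_0,f_1\}$.

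No policy is $\varepsilon$-optimal in both worlds. A successful algorithm therefore has output laws at total variation distance at least $1/3$ in the two worlds. Draw the $n$ uniform states in advance, identically in both. The first $k-1$ rewards at each state have the same joint law in both worlds, and are independent across states, so we can make them identical too. The two runs then agree unless some state is drawn $k$ times. Thus
\[
\frac13\le\binom nk S'^{\,1-k}\le S'\Big(\frac{en}{kS'}\Big)^k .
\]
Since $3^{1/k}e<5$, the bound follows.
\end{proof}

\subsection{Proof of the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Cases 1--3 follow from Theorem~\ref{thm:ub}, and from Theorem~\ref{thm:lb} applied with any finite $k$ such that $2\le k\le m$.

In case 4, there are $\zeta>0$ and variables $X_j\to X$ almost surely with $|\rho(X_j)-\rho(X)|\ge2\zeta$. Let $X'_j=X_j$ when $|X_j-X|\le\zeta$, and $X'_j=X$ otherwise. By \eqref{eq:mono}, $|\rho(X_j)-\rho(X'_j)|\ge\zeta$, while $\Pr[X_j\ne X'_j]\to0$. Let one action pay either $X_j$ or $X'_j$, and let the others pay the midpoint of the two risk values. This defines a class of two functions. For $\varepsilon<\zeta/2$, no fixed number of episodes succeeds for all $j$.

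Finally, consider $k$ outcomes per visit. If $k\ge m$, use the first $m$ outcomes of each visit as a group. Lemma~\ref{lem:conc}(a) is unchanged. In (b), count the visits at which any of the $m$ successors is inaccurate, which multiplies the bound on the mean by $m$. In (c), $T(E)$ is Poisson with mean $x$. So \eqref{eq:rec} becomes $x_h\le C(x_{h+1}+L)$, and $CL$ episodes suffice. If $k<m$, use the instance of Theorem~\ref{thm:lb} with $\Lambda_0^{(k)}=\Lambda_1^{(k)}$. The two worlds agree until some state is entered twice, so $\Omega(\sqrt S)$ episodes are needed.
\end{proof}

\section{Proofs for Distortion Risk Measures and Iterated CVaR RL}

\subsection{Polynomial Distortions}

\begin{proof}[Proof of Theorem~\ref{thm:dist}, polynomial case]
Let $g(u)=\sum_{j=1}^mg_ju^j$ with $g_m\neq0$. Then $\rho_g(P)=\sum_jg_j\,\ex\min\{X_1,\dots,X_j\}$ is linear in $P^{\otimes m}$, so the order is at most $m$.

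Let $m\ge2$. For $0<v<u<1$, let $P_{u,v}$ put masses $1-u,\ u-v,\ v$ on $0,\frac12,1$. Then $\rho_g(P_{u,v})=(g(u)+g(v))/2$. Choose $c\in(0,1)$ such that $2c$ is not a sum of two complex critical values of $g$. The curve $g(u)+g(v)=2c$ has no affine singular point, and meets the line at infinity in $m$ distinct points. It is a smooth projective plane curve of degree $m$, and is therefore irreducible.

Since $g$ is strictly increasing on $[0,1]$, the curve contains an arc in the triangle $0<v<u<1$. By B\'ezout's theorem, no nonzero polynomial of degree less than $m$ vanishes on this arc. Let $\phi(u,v)=(u^iv^j)_{i+j\le m-1}\in\mathbb R^d$. There are then points $z_1,\dots,z_d$ on the arc whose images under $\phi$ form a basis.

Increase the first coordinate of each $z_i$ to reach a point $z'_i$ at a common level $c'>c$. For $c'$ close to $c$, the vectors $\phi(z'_i)$ still form a basis, and
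\[
\frac1d\sum_i\phi(z_i)=\sum_i\lambda_i\phi(z'_i)\qquad\text{with all }\lambda_i>0 .
\]
The constant coordinate gives $\sum_i\lambda_i=1$. Since $P_z^{\otimes(m-1)}$ is linear in $\phi(z)$, the sets $\cM_{m-1}(c)$ and $\cM_{m-1}(c')$ intersect. Taking marginals gives the same for smaller group sizes, so the order is $m$.
\end{proof}

\subsection{Non-Polynomial Distortions}

\begin{lemma}\label{lem:span}
Let $\psi$ be continuous on $[0,1]$ and not a polynomial. Then one of the families $\{y\mapsto\psi(ay)\}_{0<a\le1}$ and $\{y\mapsto\psi(1-ay)\}_{0<a\le1}$ spans an infinite-dimensional space of functions on $[0,1]$.
\end{lemma}

\begin{proof}
Suppose that the first span is finite-dimensional. The operators $(T_t\varphi)(y)=\varphi(e^{-t}y)$ form a continuous semigroup on it, so $T_t=e^{tB}$ for a matrix $B$. Hence $\psi(e^{-t})=(T_t\psi)(1)$ is an exponential polynomial in $t$. That is, $\psi(y)$ is a finite linear combination of terms $y^\lambda(\log y)^j$ with $\lambda\in\mathbb C$. So $\psi$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with polynomial growth at infinity.

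If the second span is also finite-dimensional, $\psi$ extends in the same way to $\mathbb C\setminus[1,\infty)$. The two domains cover $\mathbb C$, and their intersection is connected and contains $(0,1)$. Thus $\psi$ is entire of polynomial growth, and so is a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}, non-polynomial case]
Choose $u_1<u_2$ with $0<g(u_1)<g(u_2)<1$. The intervals $[0,u_2]$ and $[u_1,1]$ overlap, so $g$ is not a polynomial on one of them. Call it $I$, and let $I'$ be the closure of its complement in $[0,1]$. Then $g$ is not constant on $I'$.

Fix $k$, and let $d>\binom{k+2}2$. Apply Lemma~\ref{lem:span} to $g$ on $I$, rescaled to $[0,1]$. Within each of the two families, the affine maps are pointwise ordered. We obtain affine maps $\ell_1\ge\dots\ge\ell_d$ from $[0,1]$ to $I$ such that the functions $g\circ\ell_i$ are linearly independent. Choose $y_1,\dots,y_d$ so that the matrix $G_{ij}=g(\ell_i(y_j))$ is invertible.

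Let $w\in(0,\infty)^d$ with $\sum_iw_i<1/2$, let $x\in I'$ and let $y\in[0,1]$. Define $P^w_{x,y}$ by its survival function, which has a step of height $x$ and length $1/2$, steps of heights $\ell_i(y)$ and lengths $w_i$, and is zero afterwards. The steps are arranged by nonincreasing height, in an order that does not depend on $(x,y)$. For fixed $w$, the law $P^w_{x,y}$ is therefore affine in $(x,y)$, and
\[
\rho_g(P^w_{x,y})=\tfrac12g(x)+\sum_iw_i\,g(\ell_i(y)).
\]
Take $2c$ in the interior of $g(I')$, and take $w$ small. By the intermediate value theorem, there are $x_j\in I'$ with $\rho_g(P^w_{x_j,y_j})=c$ for all $j$.

Since $d>\binom{k+2}2$, some nonzero $b\in\mathbb R^d$ satisfies $\sum_jb_j\,p(x_j,y_j)=0$ for all polynomials $p$ of degree at most $k$. In particular $\sum_jb_j=0$. As $G$ is invertible, for small $\zeta>0$ there is an admissible $w'$ with
\[
\sum_i(w'_i-w_i)G_{ij}=\zeta\,\mathbf 1\{b_j>0\}\qquad\text{for all }j .
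\]
The laws $P_j=P^{w'}_{x_j,y_j}$ have risk value $c+\zeta$ when $b_j>0$, and $c$ otherwise. They also satisfy $\sum_jb_jP_j^{\otimes k}=0$. Normalizing the positive and negative parts of $b$ shows that $\cM_k(c)$ and $\cM_k(c+\zeta)$ intersect. As $k$ was arbitrary, the order is infinite.
\end{proof}

\subsection{Proof of the Lower Bound for Iterated CVaR RL}

\begin{proof}[Proof of Theorem~\ref{thm:cvar}]
Note that $k\ge2$. Put $\ell=2k$ and $b=\alpha(1-\alpha)/3$. For $t\in\{0,\dots,\ell-1\}$, define $P_t$ by the following masses, where atoms at the same location are added:
\[
\begin{array}{c|c}
\text{location}&\text{mass}\\\hline
0&\frac\alpha2+b\,\frac{t^2+2t}{2\ell^2}\\[3pt]
\frac12&\frac\alpha2-b\,\frac t\ell-b\,\frac{t^2+2t}{2\ell^2}\\[3pt]
z_j=\frac12+\frac{\lceil j/2\rceil}\ell,\quad j=1,\dots,\ell&\frac b\ell\ \text{ each}\\[3pt]
1&1-\alpha-b+b\,\frac t\ell
\end{array}
\]
The masses sum to one. They are nonnegative because $b\le\min\{\alpha/3,1-\alpha\}$ and $t^2+2t<\ell^2$.

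The lowest $\alpha$ of the mass consists exactly of the atoms at $0$, $\frac12$ and $z_1,\dots,z_t$. Using $\sum_{j\le t}\lceil j/2\rceil=(t^2+2t+\mathbf 1\{t\text{ odd}\})/4$,
\[
\alpha\,\cvar^\alpha(P_t)=\frac12\Big(\frac\alpha2-\frac{bt}\ell-\frac{b(t^2+2t)}{2\ell^2}\Big)+\frac b\ell\Big(\frac t2+\frac{t^2+2t+\mathbf 1\{t\text{ odd}\}}{4\ell}\Big)=\frac\alpha4+\frac{b\,\mathbf 1\{t\text{ odd}\}}{4\ell^2}.
\]
So the risk value is $c_0=\frac14$ for even $t$, and $c_1=\frac14+\frac{1-\alpha}{48k^2}$ for odd $t$.

Every entry of $P_t^{\otimes(k-1)}$ is a polynomial in $t$ of degree at most $2k-2$. Therefore
\[
\sum_{t=0}^{2k-1}(-1)^t\binom{2k-1}tP_t^{\otimes(k-1)}=0 .
\]
The normalized binomial weights on even $t$ and on odd $t$ show that $\cM_{k-1}(c_0)$ and $\cM_{k-1}(c_1)$ intersect. Finally, $\varepsilon\le\frac{1-\alpha}{100k^2}<\frac{c_1-c_0}2$, so Theorem~\ref{thm:lb} applies.
\end{proof}

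\section{Proofs for Worst Path RL}

\subsection{Proofs of Upper Bounds}

For fixed $(s,a,s')$, the rewards that make the edge light form a closed, possibly empty, interval, because refutation is a strict inequality and $\cG$ is finite. So the finite minima in Algorithm~\ref{alg:vote} are attained.

\begin{lemma}[Light Trajectories]\label{lem:light}
In every round of $\algvote$, each trajectory of $\pi$ that has only light edges has return at least $v$.
\end{lemma}

\begin{proof}
Along such a trajectory, $U(s_h)\le r_h+U(s_{h+1})$, so the return is at least $U(s_1)$. Suppose that $U(s_1)<v$. At a state with finite $U$, every action has a minimizing light edge, which leads to a state with finite $U$. Starting from $s_1$, these edges form a deterministic environment $\sigma$ with $\mathrm{val}(\sigma)=U(s_1)<v$. Apply the definition of $D$ to $\sigma$ and the uniform distribution on $\cG$. It shows that some edge of $\sigma$ is heavy, a contradiction.
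\end{proof}

\begin{lemma}[Progress]\label{lem:prog}
$\algvote$ has at most $J$ rounds. Almost surely it accepts at least once, and $\hat v\ge V^*(s_1)$.
\end{lemma}

\begin{proof}
A heavy edge removes at least $|\cG|/D\ge|\cC|/(2D)$ hypotheses. An acceptance removes at least $|\cC|/2$. Since $Ne^{-J/(2D)}<1$, there are at most $J$ rounds. Almost surely $Q^*$ is never refuted, so it is removed by an acceptance with $v\ge V^*(s_1)$. Later accepted values are larger.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wpub}]
\emph{Part 1.} Consider a round in which an episode contains a heavy edge with probability $q>\varepsilon$. Given the past, it accepts with probability at most $e^{-\varepsilon\ell}\le\delta/J$. So with probability at least $1-\delta$, every accepted round has $q\le\varepsilon$. Lemmas~\ref{lem:light} and~\ref{lem:prog} then give $\Pr^{\hat\pi}[R<V^*(s_1)]\le\varepsilon$.

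\emph{Part 2.} Call an epoch \emph{successful} if $V^{\hat\pi}(s_1)\ge\hat v$. Then $\hat\pi$ is optimal, by Lemma~\ref{lem:prog}. Any trajectory joined from its observed edges has positive probability under $\hat\pi$, so the epoch never ends and no further regret is incurred. In an unsuccessful epoch, $\hat\pi$ is played for at most $\tau$ further episodes in expectation.

Consider a round with $V^\pi(s_1)<v$. By Lemma~\ref{lem:light}, every worst trajectory of $\pi$ contains a heavy edge. In independent episodes of $\pi$, a heavy edge thus appears no later than episode $\tau_\pi$. So the probability $q$ of seeing one in an episode satisfies $1/q\le\tau$. Given the past, epoch $j$ is therefore unsuccessful with probability at most $Je^{-2^j/\tau}$.

Let $j_0\ge1$ be least with $2^{j_0}\ge\tau\ln(4J)$. Every epoch from $j_0$ on is unsuccessful with probability at most $1/4$. The expected number of episodes with positive regret is at most
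\[
\sum_{j\le j_0}(J2^j+\tau)+\sum_{i\ge1}4^{-i}(J2^{j_0+i}+\tau)\le3J2^{j_0}+(j_0+1)\tau=O\big(J\tau\log(4J\tau)\big).
\]
Each of them costs at most $H$.
\end{proof}

\subsection{Proof of Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:wplb}]
We may assume that $D>4H$. By minimality of $D$, there are a deterministic environment $\sigma$ and a distribution $w$ on $\{f:f(s_1)>\mathrm{val}(\sigma)\}$ such that each edge of $\sigma$ refutes mass less than $2/D$. Let $q=2\varepsilon$ if idle episodes are allowed, and $q=1$ otherwise. In every MDP below, an episode is idle with probability $1-q$. The reference MDP $M_0$ otherwise follows $\sigma$.

Each $f\in\cF$ is the optimal Q-function of some MDP. So every pair has a \emph{tight} edge, with $r+f(s')=f(s,a)$. For small $\zeta>0$, define $M_f$ as follows. If $\sigma$ has an edge at $(s,a)$ that does not refute $f$, use it with probability $1-\zeta$, and use the tight edge with probability $\zeta$. At all other pairs, use the tight edge. Backward induction shows that $Q^*=f$ in $M_f$.

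Run the algorithm on $M_0$, and draw $f\sim w$ independently. Collect the edges seen in non-idle episodes, together with those on the trajectory of the output policy in $\sigma$. Their expected number is at most $H(qn+1)$. So with probability at least $1-2H(qn+1)/D$, none of them refutes $f$.

On that event, the run on $M_f$ can be coupled to be identical, except with probability $nH\zeta$. In $M_f$, the output policy then follows its $\sigma$-trajectory with probability at least $q(1-\zeta)^H>\varepsilon$. Its return there is at most $\mathrm{val}(\sigma)<f(s_1)=V^*(s_1)$, so it is not $\varepsilon$-safe. Hence
\[
1-2H(qn+1)/D-nH\zeta\le\tfrac12 .
\]
Letting $\zeta\to0$ gives $qn\ge D/(4H)-1$.
\end{proof}

\end{document}
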